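# The Worst-Case Size of State-Based Regression in Binary STRIPS Domains with Sensing Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuan, Baral and Son defined regression over partial states for STRIPS domains with sensing actions, binary fluents, no conditional effects, and an initial state given by literals. With $n$ fluents there are $3^n$ partial states. We ask how many of them the best solution of a problem can need, and prove that the answer is $\Theta(\lambda^n/n^\gamma)$ for explicit constants $\lambda\approx2.9197$ and $\gamma\approx0.3614$. The lower bound holds with polynomially many actions. The same order gives the worst-case size of a smallest conditional plan when equal continuations are shared. Search does not enjoy this saving: assuming the Strong Exponential Time Hypothesis, the base $3$ is optimal for deciding plan existence. We also determine the growth rate of plan size in three variants of the language.

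## 1. Introduction and Motivation

A regression planner works backwards from the goal and records only what the rest of the plan requires. Branches with the same requirements can share one continuation. The natural measure of a regression is therefore the number of distinct subgoals in it.

In classical planning with $n$ fluents, the worst case of this measure has order $2^n$. There are $3^n$ possible subgoals, but a shortest plan never repeats a state, and a binary counter forces $2^n-1$ steps.

Tuan, Baral and Son [1] extended state-based regression to sensing actions and incomplete information, and proved it sound and complete. In their setting the agent's knowledge also ranges over $3^n$ states, and plans branch. The classical argument then bounds the size of a regression only by $3^n$. The next example suggests where the true value lies.

**Example 1.1.** A technician faces $n$ covered switches. She inspects $k$ of them, choosing each according to what she has seen. She then turns these $k$ switches off and runs a test through all their $2^k$ settings.

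If $k=n$, all branches of her plan merge before the test, and $O(2^n)$ subgoals suffice. If $k<n$, two branches merge only if they inspected the same set of switches. There are $2^k$ branches and $\binom nk$ sets, so the tests can involve up to $2^k\min\{2^k,\binom nk\}$ subgoals.

Most of the $3^n$ knowledge states have about $2n/3$ known fluents. For $k=2n/3$, however, there are exponentially fewer branches than sets.

This raises two questions.

- How many partial states can the best regression solution of a problem need?
- Can a domain with few actions force that many, although a precondition cannot test that a fluent is *unknown*?

We answer the first up to a constant factor, and the second affirmatively. Logarithms are binary. Let $H$ be the binary entropy function, and let $\alpha\approx0.7729$ be the positive solution of $H(\alpha)=\alpha$. Put
$$\lambda=4^\alpha\approx2.9197,\qquad \gamma=\Bigl(1+\log\frac{\alpha}{1-\alpha}\Bigr)^{-1}\approx0.3614,\qquad F(n)=\frac{\lambda^n}{n^\gamma}.$$
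For the language of [1], our contributions are the following.

- Every solvable problem with $n$ fluents has a regression solution with $O(F(n))$ distinct partial states and $O(F(n))$ distinct continuations (Theorem 4.4).
- Some solvable problems with $n$ fluents and $n^{O(1)}$ actions need $\Omega(F(n))$ of each. The bound on continuations holds for all conditional plans that solve the problem (Theorem 4.10).
- Under the Strong Exponential Time Hypothesis (SETH), plan existence cannot be decided in time $(3-\varepsilon)^n$ times a polynomial, for any $\varepsilon>0$ (Theorem 4.12).

We also show how the answer depends on the language.

| Language | Worst-case number of continuations in a smallest plan |
|---|---|
| That of [1] | $\Theta(\lambda^n/n^\gamma)$ |
| Sensing actions have no preconditions (any number of actions) | $\mu^{n+o(n)}$, where $\mu\approx2.480$ |
| Fluents have $d$ values, for fixed $d\ge3$ | $(d+1)^n$, up to a polynomial factor |
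| The initial state is an arbitrary formula | $\Theta(4^n/n^2)$ |

Section 2 recalls the formalism, and Section 3 defines the size measures. Section 4 proves the main results, and Section 5 treats the variants. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Background

We restate the definitions of [1], writing a pair of disjoint sets of true and false fluents as one consistent set of literals.

### 2.1 Action and Plan Representation

A planning problem $P=\langle A,O,I,G\rangle$ consists of a set $A$ of $n$ fluents, a set $O$ of actions, and consistent sets of literals $I$ and $G$. Each action $a$ has a consistent set of literals $Pre_a$ as its precondition. A *non-sensing* action has a consistent set of effect literals $\mathit{Eff}_a$, which combines its add and delete lists. A *sensing* action has a set $Sens_a$ of fluents that do not occur in $Pre_a$.

A *conditional plan* has one of three forms:

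- the empty plan $[\,]$;
- $a;c$, where $a$ is non-sensing and $c$ is a conditional plan;
- $a;case(\varphi_1\to c_1,\dots,\varphi_m\to c_m)$, where $a$ is sensing, the $c_i$ are conditional plans, and the $\varphi_i$ are mutually exclusive conjunctions of literals.

We identify $a$ with $a;[\,]$, and a conjunction with its set of literals.

### 2.2 The Progression Function

An *a-state* is a consistent set $\sigma$ of literals, representing the agent's knowledge. Its *known set* $var(\sigma)$ is the set of fluents it mentions. An action $a$ is *executable* in $\sigma$ if $Pre_a\subseteq\sigma$. A non-sensing action then has one successor, obtained by overwriting $\sigma$ with $\mathit{Eff}_a$. The successors of a sensing action are all a-states $\tau\supseteq\sigma$ with $var(\tau)=var(\sigma)\cup Sens_a$. Known sets therefore never shrink.

After sensing, execution takes the branch whose condition holds. It fails if there is no such branch or if an action is not executable. A plan *succeeds from* $\sigma$ if every execution from $\sigma$ ends, without failure, in an a-state containing $G$. A *progression solution* is a plan that succeeds from $I$, and $P$ is *solvable* if it has one.

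### 2.3 The Regression Function

A *p-state* is also a consistent set of literals, now read as a requirement. We write $\delta(c)$ for the regression of the goal over $c$, which is $\mathcal R^*(c,\delta_G)$ in [1].

**(R0)** $\delta([\,])=G$.

**(R1)** $\delta(a;c)=(\delta(c)\setminus\mathit{Eff}_a)\cup Pre_a$. This requires that $\delta(c)\cap\mathit{Eff}_a\neq\emptyset$, and that both $\delta(c)\cup\mathit{Eff}_a$ and the result are consistent.

**(R2)** For a case plan, put $\delta_i=\delta(c_i)\cup\varphi_i$. Each $\delta_i$ must be consistent and mention all of $Sens_a$. There must also be a non-empty $S\subseteq Sens_a$ such that the restrictions $\delta_i|_S$ list every assignment to $S$ exactly once and
$$Pre_a\cup\bigcup_i\delta_i|_{A\setminus S}$$
is consistent. This set is the result.

If a requirement fails, or a regression used by the rule is undefined, the result is undefined. A *regression solution* is a plan $c$ such that $\delta(c)$ is defined and contained in $I$.

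We need the soundness theorem of [1] in the following form.

**Lemma 2.1 (Soundness).** *If $\delta(c)\subseteq\sigma$, then $c$ succeeds from $\sigma$. Whenever an execution is in an a-state $\tau$ with the plan $c'$ remaining, we have $\delta(c')\subseteq\tau$.*

*Proof.* It suffices to check one step. The first action is executable because its precondition lies in $\delta(c)$. In case (R1), its successor contains the regression of the remaining plan. In case (R2), a successor $\tau$ agrees with some $\delta_i$ on $S$, and $\delta_i|_{A\setminus S}\subseteq\sigma\subseteq\tau$. Hence $\delta_i\subseteq\tau$, so branch $i$ is taken and $\delta(c_i)\subseteq\tau$. ∎

## 3. The Size of a Regression

**Definition 3.1 (Size).** The *continuations* of a plan are the plan itself and, recursively, the continuations of the plans that follow its first action. We use three measures.

- $nodes(c)$ is the number of distinct continuations of $c$. It is the number of nodes in the acyclic graph obtained by merging equal continuations.
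- $ast(c)$ is the number of distinct a-states met when $c$ is executed from $I$.
- $pst(c)$, for a regression solution $c$, is the number of distinct p-states $\delta(c')$ over all continuations $c'$ of $c$.

A problem *admits size* $m$ if some regression solution has all three measures at most $m$. A solvable problem *requires size* $m$ if every progression solution has $nodes(c)\ge m$ and $ast(c)\ge m$, and every regression solution has $pst(c)\ge m$.

Clearly $pst(c)\le nodes(c)$. The standard fooling-set method bounds all three measures from below.

**Definition 3.2 (Fooling Set).** A set $X$ of a-states is a *fooling set* for $P$ if

1. every progression solution meets every member of $X$, and
2. no plan succeeds from two different members of $X$.

**Lemma 3.3.** *A solvable problem with a fooling set $X$ requires size $|X|$.*

*Proof.* Let $c$ be a progression solution. By (1), $ast(c)\ge|X|$. For each $\sigma\in X$, choose a continuation $c_\sigma$ that is entered in $\sigma$. It succeeds from $\sigma$, so these continuations are distinct by (2).

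Suppose that $c$ is a regression solution and $\delta(c_\sigma)=\delta(c_\tau)$. By Lemma 2.1, this p-state is contained in $\tau$, so $c_\sigma$ also succeeds from $\tau$. Hence $\sigma=\tau$. ∎

We next evaluate the expression from Example 1.1. Let $\kappa(n)$ be the largest $k$ with $2^k\le\binom nk$, and put
$$B(n)=\sum_{k=0}^n2^k\min\Bigl\{2^k,\binom nk\Bigr\}.$$

**Lemma 3.4.** *We have $\kappa(n)=\alpha n-\frac\gamma2\log n+O(1)$. Both $4^{\kappa(n)}$ and $B(n)$ are $\Theta(F(n))$.*

*Proof.* The function $H(x)-x$ is concave, positive on $(0,\alpha)$ and negative on $(\alpha,1]$. Its derivative at $\alpha$ is $-1/\gamma$. Since $\log\binom nk=nH(k/n)+O(\log n)$, we get $\kappa=\alpha n+O(\log n)$.

For $k=\alpha n-s$ with $s=O(\log n)$, Stirling's formula gives
$$\log\binom nk-k=\frac s\gamma-\frac12\log n+O(1).$$
The left side changes sign between $\kappa$ and $\kappa+1$. This proves the formula for $\kappa$, and hence $4^\kappa=\Theta(F(n))$.

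The terms of $B(n)$ with $k\le\kappa$ sum to between $4^\kappa$ and $\frac43 4^\kappa$. The later terms equal $2^k\binom nk$, and the first of them is below $4^{\kappa+1}$. For large $n$ we have $\kappa\ge3n/4$, so their successive ratios $2(n-k)/(k+1)$ are at most $2/3$. They sum to at most $12\cdot4^\kappa$. ∎

## 4. Upper and Lower Bound Results

### 4.1 Upper Bound Result

The proof has two steps. We first bound the number of a-states that a plan can meet, by a form of Kraft's inequality. We then construct a regression solution with at most one continuation per a-state.

**Lemma 4.1.** *Every plan $c$ satisfies $ast(c)\le B(n)$.*

*Proof.* We show by induction on $c$ that, for $k\ge|\sigma|$, the executions of $c$ from $\sigma$ meet at most $2^{k-|\sigma|}$ known sets of size $k$. This is clear if no action is executed. It is also clear if $k=|\sigma|$, since known sets never shrink.

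Otherwise the first action has $2^s$ successors for some $s\ge0$, each with at least $|\sigma|+s$ known fluents. A successor with more than $k$ known fluents contributes nothing. Any other contributes at most $2^{k-|\sigma|-s}$ sets, by induction. This proves the claim.

Thus at most $\min\{2^k,\binom nk\}$ known sets of size $k$ occur, and each belongs to $2^k$ a-states. ∎

**Definition 4.2 (Policy).** A *policy* consists of a set $V$ of a-states and a choice of one executable action for each $\sigma\in V$ with $G\not\subseteq\sigma$. We require that $V$ is exactly the set reachable from $I$ under these choices, and that the successor relation is acyclic.

Unfolding a policy gives a progression solution that meets exactly $V$ and has at most $|V|$ continuations. Every solvable problem has a policy: in each a-state, choose the first action of a successful plan of least depth.

**Lemma 4.3.** *Given a policy on $V$, one can delete non-sensing actions from its unfolding to obtain a regression solution $c$ with $nodes(c)\le|V|$.*

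*Proof.* We define plans $c_\sigma$ with $\delta(c_\sigma)\subseteq\sigma$, treating successors first. If $G\subseteq\sigma$, let $c_\sigma=[\,]$. Otherwise let $a$ be the action chosen in $\sigma$.

- Suppose $a$ is non-sensing, with successor $\tau$. Since $\delta(c_\tau)\subseteq\tau$, we have $\delta(c_\tau)\setminus\mathit{Eff}_a\subseteq\sigma$. If $\delta(c_\tau)\cap\mathit{Eff}_a=\emptyset$, put $c_\sigma=c_\tau$. Otherwise put $c_\sigma=a;c_\tau$. Rule (R1) applies, because $\delta(c_\tau)\cup\mathit{Eff}_a\subseteq\tau$ and the result is contained in $\sigma$.

- Suppose $a$ is sensing. By acyclicity, $S=Sens_a\setminus var(\sigma)$ is non-empty. Let $c_\sigma$ execute $a$ and have one branch $\tau|_{Sens_a}\to c_\tau$ for each successor $\tau$. The set $\delta(c_\tau)\cup\tau|_{Sens_a}$ is contained in $\tau$. These sets list every assignment to $S$ once, and outside $S$ they are contained in $\sigma$. Since also $Pre_a\subseteq\sigma$, rule (R2) applies and gives $\delta(c_\sigma)\subseteq\sigma$.

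Every continuation of $c_I$ equals $c_\sigma$ for some $\sigma\in V$. ∎

**Theorem 4.4 (Upper Bound).** *Every solvable problem with $n$ fluents admits size $B(n)=O(F(n))$.*

*Proof.* Take a policy. Lemma 4.1, applied to its unfolding, gives $|V|\le B(n)$. Lemma 4.3 gives a regression solution with $pst(c)\le nodes(c)\le B(n)$. By Lemma 4.1 again, $ast(c)\le B(n)$. ∎

### 4.2 Lower Bound Result

We now force the behaviour of Example 1.1 with polynomially many actions. There are three obstacles.

First, an agent can always ignore a fluent that it knows. We prevent this by counting the known fluents. Second, the order of inspection must have a short description. We generate it by hashing.

Third, these computations need $\Theta(\log n)$ bits of working memory, and reserving fluents for them would lose a polynomial factor. We instead store the memory in fluents that the agent has already sensed. The position of the memory then depends on the branch, and we must ensure that it is unambiguous on a constant fraction of the branches.

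**Definition 4.5 (Program).** A *program* over $M$ data fluents is a directed graph whose vertices are called *locations*. An edge may test a literal, assign a fluent, do both on the same fluent, or do neither. A location may carry a *sensor* for one fluent. The agent may traverse an edge whose test it knows to hold. It may also use the sensor at its location, in which case it stays there.

A *scanner* is a deterministic device with finitely many memory states. It reads the data fluents in order and sees $0$, $1$ or "unknown" at each. Its transitions may depend on the position, and it may overwrite a known value.

The next lemma uses the counting idea of Immerman [14] and Szelepcsényi [15].

**Lemma 4.6 (Scan).** *For a scanner with $W$ memory states and a number $j\le M$, there is an acyclic program without sensors that has $O(M^2W)$ locations, out-degree at most three, one entry, and one exit per memory state. If it is entered with exactly $j$ known data fluents, then:*

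1. *no executable path changes the known set;*
2. *exactly one executable path reaches an exit;*
3. *this path simulates the scanner, and its tests are exactly the data literals known on entry.*

*Proof.* A location $(i,r,q)$ records the number $i$ of positions read, the number $r$ of tests made, and the memory state $q$. If $i<M$, it has three outgoing edges. Two test the possible values of the next fluent, simulate the scanner on that value, and increase $r$. The third tests nothing and simulates the scanner on "unknown". The exits are the locations $(M,j,q)$.

Only tested fluents are assigned, which proves (1). A path to an exit makes $j$ successful tests on distinct fluents. It must therefore test every known fluent and skip every unknown one. This proves (2) and (3). ∎

We call this program a *scan with count* $j$.

Let $N$ be large, and put
$$k=\kappa(N),\qquad D_s=\binom{N-s}{k-s}\quad(0\le s\le k).$$
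Thus $D_s$ counts the $k$-sets that contain a given $s$-set, and $2^k\le D_0$.

**Lemma 4.7.** *For large $N$, $\sum_{s=1}^k2^{k-s}/D_s\le7$.*

*Proof.* Put $m=N-k$ and $u_i=2^i/\binom{m+i}i$. The sum is $u_0+\dots+u_{k-1}$. We have $u_0=1$, $u_k\le1$, $m=\Theta(N)$ and $k\ge3m$.

The ratio $u_{i+1}/u_i=2(i+1)/(m+i+1)$ increases with $i$. It is at most $1/2$ for $i+1\le m/3$, and at least $4/3$ for $i\ge2m$. So the terms with $i\le m/3$ sum to at most $2$, and those with $i\ge2m$ sum to at most $4$. By log-convexity, each remaining term is at most $\max\{2^{-\lfloor m/3\rfloor},(3/4)^m\}$. These terms sum to $o(1)$. ∎

Put $\ell=\lceil20\log N\rceil$ and
$$\rho_s=\frac{D_s}{D_0}=\prod_{i<s}\frac{k-i}{N-i},\qquad\rho=\rho_\ell.$$
For large $N$, the factors with $i<\ell$ lie in $[3/4,4/5]$. Let $t$ be the integer with
$$1/8<2^t\rho\le1/4.$$
Since $(5/4)^\ell\le1/\rho\le(4/3)^\ell$, we have $2^t\ge N^6$ and $t<\ell$ for large $N$. Fix a prime $p$ between $N^2$ and $2N^2$.

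**Definition 4.8 (Inspection Tree).** An *inspection tree* is a complete binary decision tree of depth $k$ on the fluents $x_1,\dots,x_N$, drawn as follows. A node is a string $v$ of answers, and $\sigma_v$ is the set of literals on its path. An inner node of depth $j$ has a *rank* $r\in\{1,\dots,N-j\}$, and it queries the $r$-th fluent unknown in $\sigma_v$.

- For $j<\ell$, the rank is a uniform random number attached to the pair consisting of $j$ and the first $\min(j,t)$ bits of $v$. The first $t$ answers $w$ therefore determine the first $\ell$ queries. The set $R_w$ of the first $t$ queried fluents is the *register* of $w$. The set $J_w$ of the first $\ell$ queried fluents is its *key*.

- For $j\ge\ell$, let $w$ be the first $t$ bits of $v$. Write the restriction of $\sigma_v$ to the fluents outside $R_w$ as a vector $\xi\in\{0,1,2\}^{N-t}$, where $2$ means unknown. The rank is
$$h_{w,j}(\xi)=1+\Bigl(\bigl((\omega_{w,j}\cdot\xi+b_{w,j})\bmod p\bigr)\bmod(N-j)\Bigr),$$
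where $\omega_{w,j}\in\mathbb F_p^{N-t}$ and $b_{w,j}\in\mathbb F_p$ are uniform.

All these random choices are independent. For a leaf $y$, let $K_y=var(\sigma_y)$. A leaf with prefix $w\in\{0,1\}^t$ is *clean* if $J_{w'}\not\subseteq K_y$ for every $w'\ne w$.

As usual for affine hashing [16], the values of $h_{w,j}$ at two distinct vectors are independent. Each value has probability at most $1/(N-j)+1/p\le(1+1/N)/(N-j)$.

**Lemma 4.9.** *For large $N$, there is an inspection tree whose clean leaves have at least $2^k/656$ distinct known sets.*

*Proof.* Fix $y\in\{0,1\}^k$, with prefix $w\in\{0,1\}^t$.

*Cleanness.* Suppose $w'$ first differs from $w$ at position $s$. The two paths share their first $s$ queries. Given the queries on the path to $y$, the rest of $J_{w'}$ is a uniform $(\ell-s)$-subset of the other $N-s$ fluents. Hence
$$\Pr[J_{w'}\subseteq K_y]=\rho/\rho_s\le\rho\,(4/3)^s.$$
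There are $2^{t-s}$ such strings $w'$. The probability that $y$ is not clean is therefore at most
$$2^t\rho\sum_{s\ge1}(2/3)^s\le1/2.$$

*Collisions.* Suppose a leaf $y'$ first differs from $y$ at position $s$. Put $s'=\ell$ if $t<s\le\ell$, and $s'=s$ otherwise. The two paths share their first $s'$ queries.

Consider a depth $j\ge s'$, and condition on all random choices at smaller depths. The two ranks at depth $j$ are then independent, with a distribution that depends only on $j$. If $s\le t$, this holds because they use separate random choices. If $s>t$, they are values of $h_{w,j}$ at two vectors that differ on the $s$-th queried fluent, which lies outside $R_w$.

It follows that all ranks on the two paths from depth $s'$ onward are mutually independent, and independent of the first $s'$ queries. Fix those queries and the ranks of $y$. Exactly $(k-s')!$ rank sequences for $y'$ give $K_{y'}=K_y$. Thus
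$$\Pr[K_{y'}=K_y]\le(1+1/N)^k\frac{(k-s')!}{(N-s')\cdots(N-k+1)}\le\frac e{D_{s'}}.$$
By Lemma 4.7, the expected number of leaves $y'\ne y$ with $K_{y'}=K_y$ is at most
$$e\sum_{s=1}^k\frac{2^{k-s}}{D_s}+e\,\frac{2^{k-t}}{D_\ell}\le7e+\frac e{2^t\rho}\le15e<41.$$
By Markov's inequality, this number is $164$ or more with probability at most $1/4$.

So, with probability at least $1/4$, the leaf $y$ is clean and its known set belongs to at most $164$ leaves. Some tree has at least $2^k/4$ such leaves, and the lemma follows. ∎

We can now assemble the planning problem.

**Theorem 4.10 (Lower Bound).** *For every large $n$, there is a solvable problem with $n$ fluents and $n^{O(1)}$ actions that requires size $\Omega(F(n))$. Each action mentions $O(\log n)$ fluents and senses at most one.*

*Proof.* Let $N=n-2$, and fix a tree from Lemma 4.9. The fluents are $x_1,\dots,x_N,z,g$. Put $I=\{z,\neg g\}$ and $G=\{g\}$.

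*The programs.* For each $w\in\{0,1\}^t$, define a program $\Pi_w$ whose data fluents are the $x_i$ outside $R_w$. Its parts are joined by edges without tests or assignments.

1. For $j=\ell,\dots,k-1$, run a scan with count $j-t$ that computes the value $r$ of $h_{w,j}$. Run a second scan with the same count to find the $r$-th unknown fluent $x_i$. Move to a location with a sensor for $x_i$. Its two outgoing edges test $x_i$ and $\neg x_i$.
2. Run a scan with count $k-t$ that makes every known data fluent false.
3. Traverse a chain of $2^{t-1}$ *waiting locations*, without tests or assignments.
4. Run a scan with count $k-t$ that adds one to the binary number held in the known data fluents. On overflow, move to the final location. Otherwise return to step 3.

Computing $h_{w,j}$ takes $p=O(N^2)$ memory states. For each $r$, finding the $r$-th unknown fluent takes $O(N)$ memory states. So $\Pi_w$ has $O(N^5)$ locations outside the chain, and at most $2^t$ locations in all. Give each location $q$ a distinct assignment $code_w(q)$ to $R_w$.

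*The actions.* There are three kinds.

- For each node $v$ of depth less than $\ell$, an action with precondition $\{z\}\cup\sigma_v$ senses the fluent queried at $v$.
- For each node $v$ of depth $\ell$, with prefix $w$, an action with precondition $\{z\}\cup\sigma_v$ makes $z$ false. It also writes the code of the start of $\Pi_w$ into $R_w$.
- For each $w$, each location $q$ of $\Pi_w$, and each assignment $\eta$ to $J_w\setminus R_w$, there are *$w$-actions* with base precondition $\{\neg z\}\cup code_w(q)\cup\eta$:
  - for each edge from $q$ to $q'$, an action that also requires the edge's test, performs its assignment, and writes $code_w(q')$;
  - if $q$ has a sensor for a fluent outside $J_w$, an action that senses it;
  - if $q$ is final, an action with effect $g$.

Actions with inconsistent preconditions are omitted. There are $O(4^\ell)=n^{O(1)}$ actions, and each mentions at most $\ell+2$ fluents.

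A $w$-action is executable only if all of $J_w$ is known. When $J_w$ is known and $z$ is false, the $w$-actions implement $\Pi_w$. The omitted sensors are never needed, since step 1 selects an unknown fluent. Following the tree to depth $\ell$ and then running $\Pi_w$ reaches $g$ for all sensing outcomes. The problem is therefore solvable.

*The fooling set.* Let $K$ be the known set of a clean leaf. It contains $J_w$ for exactly one $w$. Put into $X$ every a-state with known set $K\cup\{z,g\}$ in which $z$ and $g$ are false and $R_w$ holds the code of a waiting location. Doing this for every such $K$ gives
$$|X|\ge\frac{2^k}{656}\cdot2^{t-1}\cdot2^{k-t}=\frac{4^k}{1312}=\Omega(F(n)).$$
It remains to check the two conditions of Definition 3.2.

(1) Fix a progression solution and a clean leaf $y$ with prefix $w$. Consider the execution in which the $j$-th newly sensed fluent has value $y_j$.

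In the a-state $I\cup\sigma_v$, only actions attached to $v$ or its ancestors are executable. Indeed, descendants of $v$ require an unknown fluent, and all other nodes contradict $\sigma_v$. The actions of proper ancestors change nothing. The execution must therefore follow $y$ to depth $\ell$ and enter $\Pi_w$.

As long as the known $x_i$ lie in $K_y$, cleanness leaves only $w$-actions executable. By Lemma 4.6, a wrong edge in a scan preserves the known set and makes every exit unreachable. A solution cannot take such an edge. A sensor location can be left only after its fluent has been sensed.

By induction, the execution senses exactly the fluents on the path to $y$. It then visits every waiting location with every counter value. So it meets all members of $X$ that belong to $K_y$.

(2) From $\sigma\in X$, only $w$-actions for one $w$ are ever executable, and no sensor is reachable. A successful plan is thus a sequence of actions. It begins with the rest of the waiting chain and the correct path through the scan of step 4.

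Its first action determines $w$ and the waiting location. By Lemma 4.6(3), its path through the scan determines all data literals of $\sigma$. Hence the plan determines $\sigma$.

Lemma 3.3 completes the proof. ∎

The base $\lambda$ is already attained by actions of constant size.

**Corollary 4.11.** *For every large $n$, some solvable problem with $n$ fluents and $n^{O(1)}$ actions, each mentioning at most $13$ fluents, requires size $\lambda^{n-O(n^{5/6})}$.*

*Proof.* Some node $v$ of depth $\ell$ has at least $2^{k-\ell}/656$ distinct known sets at the leaves below it. Keep only its program $\Pi_w$, and shorten the chain to one waiting location. Start with the data literals of $\sigma_v$.

Name the $O(N^5)$ locations by six digits in a base of size $O(N^{5/6})$. Introduce a fluent for each digit position and digit value, with exactly one true fluent per position. An edge then mentions at most twelve of these fluents and one data fluent.

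The preceding argument gives a fooling set of size at least $2^{k-\ell}2^{k-t}/656=\lambda^N/N^{O(1)}$. Choose $N=n-\Theta(n^{5/6})$ so that at most $n$ fluents are used, and pad with unused fluents. ∎

### 4.3 The Cost of Finding a Solution

Theorem 4.4 might suggest an algorithm with base less than $3$. Scans show that this is unlikely. SETH [18] asserts that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT on $v$ variables has no $O((2-\varepsilon)^v)$-time algorithm.

**Theorem 4.12 (Plan Existence).** *Solvability can be decided in time $3^n|P|^{O(1)}$. Assuming SETH, it cannot be decided in time $(3-\varepsilon)^n|P|^{O(1)}$ for any $\varepsilon>0$, even for problems without sensing actions.*

*Proof.* Form the AND/OR graph of a-states. Expand each sensing action one fluent at a time, using auxiliary nodes $(a,\sigma)$. The graph has size $O(3^n(|O|+1))$ and can be solved in linear time.

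For the lower bound, take an $r$-CNF formula on $v$ variables, and put $b=\lceil\log v\rceil$. Split the variables into groups of $\lfloor b\log3\rfloor$, the last possibly smaller. Give each group a block of $b$ data fluents. Fix a surjection from the $3^b$ a-states of the block onto the assignments to the group. All data fluents are initially unknown.

A program first passes over the data fluents. At each one it may assign true, assign false, or do nothing. Its location records the number $j$ of assignments made. It then runs one scan with count $j$ for each clause, and continues only if the encoded assignment satisfies that clause. The scanner remembers the current block and one bit, so it has $v^{O(1)}$ memory states. By Lemma 4.6, the final location is reachable exactly when the formula is satisfiable.

Encode the $v^{O(1)}$ locations in binary on $O(\log v)$ further fluents. This gives, in polynomial time, a problem with $n=(1+o(1))v/\log3$ fluents. The supposed algorithm would solve $r$-SAT in time $2^{(\log_3(3-\varepsilon)+o(1))v}$ for every fixed $r$, contradicting SETH. ∎

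## 5. Dependence on the Action Language

### 5.1 Sensing Actions without Preconditions

The language of [1] allows sensing actions to have preconditions. These are needed to reach the base $\lambda$. Put
$$\beta=1+\sqrt3,\qquad\theta=1/\log\beta,\qquad\mu=2^{2-\theta}\approx2.480.$$
Since $\beta^\theta=2$ and $1+\beta=\beta^2/2$, we have $(1+\beta)^\theta=\mu$.

**Proposition 5.1.** *Every solvable problem whose sensing actions have empty preconditions admits size $O(n\mu^n)$. Some such problems, with exponentially many actions, require size $\mu^{n-o(n)}$.*

*Proof.* Let $S$ be the set of fluents that some action senses, and put $m=|S|$ and $u=n-m$. By Theorem 4.4 and Lemma 2.1, enlarging the initial a-state preserves solvability. We may therefore take a policy that senses until $S$ is known or the goal holds, and afterwards never branches.

The sensing part meets at most $2^{m+1}$ a-states and has at most $2^m$ outcomes. The number of later a-states with exactly $k$ known fluents outside $S$ is at most
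$$2^{m+k}\min\Bigl\{2^m,\binom uk\Bigr\}\le2^{(2-\theta)m}\Bigl(\binom uk\beta^k\Bigr)^\theta\le\mu^m(1+\beta)^{\theta u}=\mu^n.$$
The same count applies after non-sensing actions are deleted. Lemma 4.3 now gives the upper bound.

For the lower bound, given $u$, choose $k$ to maximize $\binom uk\beta^k$, and put $m=\lfloor\log\binom uk\rfloor$. Take a set $S$ of $m$ fluents sensed by one action, $u$ fluents that cannot be sensed, and fluents $z,g$. Let $I=\{z,\neg g\}$ and $G=\{g\}$. Give each assignment $\eta$ to $S$ a different $k$-set $K_\eta$ of the $u$ fluents.

An action with precondition $\{z\}\cup\eta$ makes $z$ and all of $S\cup K_\eta$ false. For each assignment $\zeta$ to $S\cup K_\eta$, a counting action has precondition $\{\neg z,\neg g\}\cup\zeta$. It increments $\zeta$, or makes $g$ true if $\zeta$ is maximal.

Every solution executes each of the $2^{2m+k}$ counting actions, in the a-state equal to its precondition. In a regression solution, the corresponding p-state contains this precondition and, by Lemma 2.1, equals it. So all three measures are at least
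$$2^{2m+k}=\mu^m(2^m\beta^k)^\theta\ge\frac{\mu^{m+u}}{(2u+2)^\theta}.$$
Since $m/u$ converges, we can choose $u$ with $n-o(n)\le m+u+2\le n$ and pad with unused fluents. ∎

### 5.2 Fluents with More Than Two Values

Suppose each fluent has $d$ values, literals have the form $f=i$, and sensing reveals values. There are then $(d+1)^n$ a-states. The exponential saving of Theorem 4.4 occurs only for $d=2$.

**Proposition 5.2.** *Fix $d\ge3$. Every solvable problem with $n$ such fluents has a progression solution with $nodes(c)\le(d+1)^n$. For some solvable problems with $n^{O(1)}$ actions, every progression solution has $nodes(c)\ge(d+1)^n/n^{O(1)}$.*

*Proof.* The upper bound follows by unfolding a policy.

For the lower bound, put $k=\lfloor dN/(d+1)\rfloor$ and define $D_s$ as before. Since $d^{d/(d+1)}>2$, we have $d^k\ge2^N\ge D_0$ for large $N$. Draw a $d$-ary tree of depth $k$, obtaining the ranks at each depth from an independent affine hash of the whole a-state.

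As in Lemma 4.9, two leaves that first differ at position $s$ have the same known set with probability at most $e/D_s$. The sequence $d^{k-s}/D_s$ is log-convex, so it is at most its larger endpoint $d^k/D_0$. The expected number of ordered pairs of leaves with equal known sets is thus at most $(1+edN)d^{2k}/D_0$. By the Cauchy–Schwarz inequality, some tree has at least $D_0/(1+edN)$ distinct known sets at its leaves.

Use the program of Theorem 4.10 from depth zero, with one waiting location and a counter in base $d$. Lemma 4.6 holds with $d$ test edges in place of two. Store the location in $O(\log N)$ separate fluents. The argument of Theorem 4.10 gives a fooling set of size at least
$$\frac{D_0\,d^k}{1+edN}=\frac{(d+1)^N}{N^{O(1)}}.$$
Take $N=n-O(\log n)$. ∎

### 5.3 Disjunctive Initial States

Disjunctive initial states are one of the extensions proposed in [1]. Return to binary fluents, and let the initial knowledge be any satisfiable formula. The agent now maintains a *belief*, the set of worlds it considers possible. Preconditions, case conditions and the goal must hold in all of these worlds.

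**Proposition 5.3.** *In this setting, the maximum over solvable problems of the minimum of $nodes(c)$ over solutions is $\Theta(4^n/n^2)$. The lower bound holds with $O(n)$ actions.*

*Proof.* Unfold a policy on beliefs. It has at most one continuation per belief met. At any point of an execution, let $K$ be the set of fluents sensed or assigned so far. The belief is the product of one assignment to $K$ with a set $U$ of assignments to the other fluents.

The pair $(K,U)$ changes only when $K$ grows. The induction in Lemma 4.1 therefore shows that at most $2^k$ such pairs with $|K|=k$ occur. Writing $r=n-k$, the number of beliefs met is at most
$$\sum_{r=0}^n\min\bigl\{4^{n-r},\ 2^nn^r2^{2^r}\bigr\}.$$
The terms with $r>\log n-1$ sum to $O(4^n/n^2)$. The others sum to at most $2^{3n/2+o(n)}$.

For the lower bound, put $k=n-\lceil\log n\rceil-4$. Use fluents $x_1,\dots,x_k$, an address of $\lceil\log n\rceil$ fluents, fluents $b$ and $g$, and two fluents that encode a phase. Initially the phase is 1, $g$ is false, the address is some $i\in\{1,\dots,k\}$, and $b=x_i$. The goal is $g$. The phases allow the following actions.

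1. The agent may sense each $x_i$. Moving to phase 2 makes all $x_i$ false.
2. The usual $k$ actions increment $x$ as a binary counter. Moving to phase 3 requires its maximal value.
3. The agent may assign any $x_i$, or move to phase 4.
4. The agent may sense the address and $b$. It may make $g$ true if the address is $i$ and $x_i=b$, which takes two actions for each $i$.

Fix the initial value $\xi$ of $x$. Before phase 4, a plan behaves identically for all addresses. It can therefore succeed only by restoring $x=\xi$ in phase 3, and doing so solves the problem.

No sensing is possible in phases 2 and 3. So a continuation entered in phase 2 determines both the current counter value and $\xi$. Every solution thus has at least $4^k=\Omega(4^n/n^2)$ continuations. ∎

## 6. Related Work

The regression function, its soundness and its completeness are due to Tuan, Baral and Son [1]. Their progression function is the 0-approximation of Son and Baral [2]. Their completeness proof removes redundancy from a plan tree and does not count p-states. Lemma 4.3 is a version of that result which preserves sharing. The NP-completeness of planning under this approximation concerns plans of polynomially bounded size [19]. We impose no such bound.

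Using regression to make policies small is an established technique. Muise, McIlraith and Beck [6] apply it to nondeterministic planning, and Muise, Belle and McIlraith [7] to contingent planning. Komarnitsky and Shani [8] also compute compact contingent plans. These works give algorithms and experimental savings. For the language of [1], we know of no earlier worst-case bounds beyond the classical $\Omega(2^n)$ (see, e.g., [3]) and the count $3^n$ of all states.

Bäckström and Jonsson study compact representations of classical plans [4]. They also prove nearly matching time bounds with base $2$ for classical planning, under complexity assumptions [5]. Theorem 4.12 shows that, under SETH, leaving some initial values unknown raises this base to $3$.

Lang and Zanuttini [9] prove succinctness results for knowledge-based programs, a richer plan language. Littman [10] and Vessaire et al. [11] bound the number of reachable beliefs in deterministic partially observable processes. Their horizon-independent bounds are doubly exponential in $n$ when there are $2^n$ possible initial worlds.

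The threshold $2^k\le\binom nk$ appears in the work of Zaleski and Zeilberger [12], as a necessary condition for a DNF tautology whose terms have length $k$ and distinct supports. Kauers, Seidl and Zeilberger [13] settle several small cases of that problem. Lemma 4.9 allows supports to repeat, but it needs a decision tree with a short description and many clean leaves. Choosing the number of keys so that a leaf often contains just one is analogous to the isolation argument of Valiant and Vazirani [17].

## 7. Conclusion, Discussion, and Future Work

In the language of [1], the best regression solution needs $\Theta(\lambda^n/n^\gamma)$ p-states in the worst case, even when the domain has polynomially many actions. The base is less than $3$ because each binary branching makes another fluent known forever. A plan has too few branches to reach most known sets of size $2n/3$.

The lower bounds concern conditional plans with shared continuations. They do not apply to plans with variables or procedures, and the problems of Theorem 4.10 have short solutions of that kind. Those problems are obtained by a probabilistic argument, and their number of actions is a polynomial of high degree.

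Two questions remain open. We do not know whether $O(n)$ actions, or actions of constant size, can attain the exact order $F(n)$. We also do not know the optimal base when sensing actions have no preconditions and the number of actions is polynomial.
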